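# A sharp threshold for the linear algebra in a superlinear step, with application to the efficiency of methods for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficient Newton-type methods for $m$ nonlinear equations use one matrix factorization per iteration. We determine how far this work can be reduced. Consider an iteration without memory, in exact real arithmetic, that converges superlinearly on an open set of dense linear problems. Additions, comparisons and all derivative evaluations are free. For every $\kappa\in(0,1/2)$ and all large $m$, a worst-case step satisfies one of two bounds. Either it uses more than $(1/2-\kappa)m^2$ inner products, scalar multiples of vectors and component evaluations, or it uses at least $c(\kappa)m^\omega$ further products, quotients and roots. Here $\omega$ is the exponent of matrix multiplication, and the vectors may have any length. The constant $1/2$ is sharp, since one Gaussian elimination attains it. As an application, suppose that a function component costs $\mu_0\ge1$ products and a Jacobian entry costs $\mu_1\ge0$. Then the least cost of a superlinear step is $\min\{\mu_0m^2,\ \mu_0m+\mu_1m^2+m^\omega\}$, up to a factor $m^{o(1)}$. Up to such a factor, its reciprocal is the best efficiency of methods of order at most $\exp(m^{o(1)})$.

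**Keywords** Systems of nonlinear equations · Computational efficiency · Gaussian elimination · Lower bounds · Matrix multiplication

**Mathematics Subject Classification** 65H10 · 65Y20 · 68Q17

## 1 Introduction

Let $F=(f_1,\dots,f_m)^T:\Omega\subset\mathbb R^m\to\mathbb R^m$ have a zero $t^*$ at which $F'(t^*)$ is nonsingular. Newton's method

$$t_{k+1}=t_k-F'(t_k)^{-1}F(t_k) \tag{1}$$

converges quadratically to $t^*$ and solves one linear system in each iteration. Many multi-step methods raise the order while keeping a single factorization (see Traub 1964; Shamanskii 1967). Sharma and Kumar (2022) obtain order $2q+1$ from $q$ function values, two Jacobians and one factorization. They identify matrix inversion as the main obstacle to efficiency, and they compare their methods with others by a cost that weighs evaluations against arithmetic.

Such comparisons leave two questions open. Can the last factorization be replaced, even in part, by function values, matrix–vector products or other cheaper work? And what is the least cost of any rapidly convergent method?

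Limits on the order in terms of evaluations are known from Colbrook (2026) for scalar equations and Castro Marín (2026) for systems. These results do not charge arithmetic. Rabin (1972) and Dereziński et al. (2026) bound the number of inner products or matrix–vector products needed to solve a linear system when the matrix is accessible only through such products. Their arguments do not apply once the Jacobian can be read. Klyuev and Kokovkin-Shcherbak (1965) proved that Gaussian elimination is optimal among methods that operate on whole rows and columns, and Strassen (1969) showed that it is not optimal in general.

Several problems of linear algebra are known to be as hard as matrix multiplication (Baur and Strassen 1983; Bürgisser et al. 1991). The work closest to ours is that of Andrews (2022), who proved this for every nonzero multiple of the determinant. By clearing denominators, his theorem yields a bound of order $m^\omega$ for rational linear solvers in which every product is charged. We do not claim that case as our contribution. It does not reach the questions above, because $\varepsilon m$ free matrix–vector products already perform a constant fraction of a matrix multiplication.

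Our main result, Theorem 1, allows both kinds of operations and locates the threshold between them. A method may use up to $(1/2-\kappa)m^2$ inner products, scalar multiples of vectors and component evaluations free of charge. It must still pay a constant fraction of $m^\omega$ in other operations. With $m^2/2+O(m)$ such free operations, only $m$ others are needed. Thus, among methods with $o(m^\omega)$ scalar operations, those with one Gaussian elimination use asymptotically the fewest vector operations. Theorem 4 then answers the second question.

The proof uses several earlier ideas. The degeneration to products of minors is due to Andrews and Forbes (2022), and we extend it to computations with roots. The use of fixed subspaces follows Landsberg and Michałek (2018). Sparse matrix products are filled by generic substitutions, as in Schönhage (1981). The constant $1/2$ comes from the extremal problem for directed triangles (Brown and Harary 1970).

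Section 2 contains the definitions. Section 3 proves two estimates for cubic forms, and Sect. 4 derives the lower bound. Section 5 presents matching methods. Computational efficiency is treated in Sect. 6, and Sect. 7 concludes.

## 2 Basic definitions

### 2.1 Iterations

An *iteration* $\phi$ in dimension $m$ is a finite computation tree with input $t\in\mathbb R^m$ and output $\phi(t)$. It may apply the following instructions to numbers already known:

1. an affine combination with fixed real coefficients, or a sign test;
2. a *scalar operation*: a product, a quotient, or a root $h^{1/k}$ of a positive number $h$;
3. evaluation of one component $f_i$ at a known point;
4. evaluation of one partial derivative $\partial f_i/\partial t_j$ at a known point;
5. a *vector operation*: the inner product of two vectors, or the product of a number and a vector.

The vectors in instruction 5 may have any length and may be assembled from any known numbers. Along a path of the tree, let $P,P_0,P_1,V$ count the instructions of types 2, 3, 4, 5, and put

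$$s=P_0+V.$$

A product of any known $m\times m$ matrix with a vector takes $m$ vector operations.

### 2.2 Order of convergence

The iteration has order $p$ if $\|\phi(t)-t^*\|=O(\|t-t^*\|^p)$ for every smooth $F$ with a nonsingular zero $t^*$. Norms are Euclidean. The lower bounds use only the linear problems $F(t)=A(t-t^*)$ with $A$ nonsingular. They need one of the following conditions, each of which includes that $\phi$ is defined for $t\ne t^*$ near $t^*$.

**(S)** For all $(A,t^*)$ in some nonempty open set, $\|\phi(t)-t^*\|=o(\|t-t^*\|)$ as $t\to t^*$.

**(L)** There is $\theta<1$ such that, for all $(A,t^*)$, we have $\|\phi(t)-t^*\|\le\theta\|t-t^*\|$ for $t\neq t^*$ near $t^*$.

The neighborhoods may depend on the problem. Every iteration of order $p>1$ satisfies both conditions.

### 2.3 Computational efficiency

For an iteration written without vector operations, the cost and the efficiency are

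$$C=\max_{\text{paths}}(\mu_0P_0+\mu_1P_1+P),\qquad E=\frac{\log p}{C}. \tag{2}$$

This is the measure of Ostrowski (1960) in the form used by Sharma and Kumar (2022), up to normalization. They also charge multiplication by constants and give quotients a fixed weight $l\ge1$. These conventions can only increase $C$, and our upper bounds will count all arithmetic operations.

### 2.4 Matrix multiplication

The exponent $\omega\ge2$ of matrix multiplication is the same over $\mathbb R$ and $\mathbb C$. We use two facts (see Bürgisser et al. 1997).

- If the trilinear form $\operatorname{tr}(XYZ)$ on $n\times n$ matrices is a limit of tensors of rank at most $r$, then $r\ge n^\omega$ (Bini 1980).
- A nonsingular matrix of order $m$ can be factorized, and a system with it solved, in $m^{\omega+o(1)}$ operations (Bunch and Hopcroft 1974).

No result below depends on the value of $\omega$.

## 3 Basic estimates

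Let $\mathcal C(r,s)$ be the Zariski closure of the set of complex cubic forms

$$\sum_{i=1}^r\ell_i\ell_i'\ell_i''+\sum_{j=1}^s\lambda_jQ_j, \tag{3}$$

where $\ell_i,\ell'_i,\ell''_i,\lambda_j$ are linear and $Q_j$ are quadratic. This set is defined by real polynomial equations and is preserved by linear substitutions. A form with coefficients in a larger field is said to lie in $\mathcal C(r,s)$ if it satisfies these equations. Linear substitutions over that field preserve this property too.

### 3.1 The cubic term of a computation

**Lemma 1** *Consider a computation without branches on the entries of $A$, with $P$ scalar operations and $s$ vector operations. Write each quotient as a reciprocal followed by a product. Let $h_1,\dots,h_J$ be the arguments of the reciprocals and roots. Then, for all real $c_j$, the cubic Taylor term of $\sum c_j\log|h_j|$ lies in $\mathcal C(2P,s)$ at every point where the computation is defined.*

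**Proof** Expand each computed number as $u(A+\xi)=u^{[0]}+u^{[1]}+u^{[2]}+\cdots$, with $u^{[k]}$ homogeneous of degree $k$ in $\xi$. Attach quadratic forms to the instructions as follows:

- $a^{[1]}b^{[1]}$ to a product $ab$;
- $(h^{[1]})^2$ to a reciprocal or root of $h$;
- $\sum_k a_k^{[1]}b_k^{[1]}$ to an inner product $\sum_k a_kb_k$;
- all the forms $a^{[1]}b_k^{[1]}$ to a multiple $(ab_k)_k$ of a vector.

Let $\mathfrak I$ be the ideal that these forms generate. We claim that $u^{[2]},u^{[3]}\in\mathfrak I$ for every computed $u$. For the inputs these terms vanish. For the result of an instruction, each summand either contains a second- or third-order term of an argument, or is a multiple of an attached form. The claim follows by induction, and the same reasoning applies to $\log|h_j|$.

The cubic term in question is therefore a combination of the attached forms with linear coefficients. The scalar operations contribute at most $2P$ products of three linear forms. An inner product contributes one term $\lambda Q$. A multiple of a vector contributes $a^{[1]}\sum_k\ell_kb_k^{[1]}$, which is also one such term. ∎

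### 3.2 Weighted triangles

For nonzero numbers $w_1,\dots,w_m$, define

$$\Theta_w(\xi)=\frac13\sum_{a,b,c=1}^m w_{\max(a,b,c)}\,\xi_{ab}\xi_{bc}\xi_{ca}. \tag{4}$$

**Lemma 2** *Let $0<\kappa<1/2$, $m\ge48\kappa^{-3/2}$ and $s\le(1/2-\kappa)m^2$. If $\Theta_w\in\mathcal C(r,s)$, then $4r\ge(\kappa^{5/2}m/384)^\omega$.*

**Proof** *Step 1: passing to a directed graph.* Every form (3) restricts to an element of $\mathcal C(r,0)$ on some subspace of codimension $s$. This is a closed condition on the pair consisting of the form and the subspace. Since the Grassmannian is complete, every form in $\mathcal C(r,s)$ has such a subspace.

For $\Theta_w$, these subspaces form a nonempty projective variety. The variety is invariant under conjugation by invertible diagonal matrices, because $\Theta_w$ is. A torus acting on a nonempty projective variety has a fixed point (Borel 1991, Theorem 10.4), so one of the subspaces is invariant.

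The off-diagonal matrix units have distinct nontrivial characters under conjugation. Hence the invariant subspace is spanned by diagonal matrices and off-diagonal matrix units. Draw an arc $a\to b$ for each off-diagonal unit $(a,b)$ that it contains. With $\gamma=\kappa/2$, the number of arcs is at least

$$m^2-m-s\ge(1/2+\gamma)m^2.$$

The restriction of $\Theta_w$ to matrices supported on the arcs lies in $\mathcal C(r,0)$.

*Step 2: selecting three sets of vertices.* Repeatedly delete a vertex whose in-degree and out-degree sum to less than $1+\gamma$ times the current number of vertices. If $N$ vertices remain, then

$$(\tfrac12+\gamma)m^2\le\tfrac{1+\gamma}2\big(m(m+1)-N(N+1)\big)+N(N-1)\le\tfrac{1+\gamma}2m^2+m+\tfrac12N^2 .$$

Thus $N^2\ge\gamma m^2-2m\ge\gamma m^2/2$, and so $\gamma N\ge12$. From now on, degrees refer to the remaining graph. Put $k=\lfloor\gamma N/4\rfloor\ge\gamma N/6$. Every in-degree is at least $\gamma N\ge4k$.

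Let $K$ consist of $k$ vertices of least in-degree, and let $d$ be the largest in-degree in $K$. Vertices outside $K$ have in-degree at least $d$. Vertices in $K$ have out-degree at least $(1+\gamma)N-d$.

At least $3k^2$ arcs enter $K$ from outside. Hence some set $J$ of $k$ vertices outside $K$ sends at least $3k^3/N\ge\gamma k^2/2$ arcs $b\to c$ to $K$. Among these, retain either all arcs with $b<c$ or all arcs with $b>c$, whichever are more numerous. At least $\gamma k^2/4$ arcs are retained. Put

$$n=\lceil\gamma k/8\rceil\ge\gamma^2N/48\ge\kappa^{5/2}m/384 .$$

The vertices of $K$ that receive fewer than $\gamma k/8$ retained arcs account for at most $\gamma k^2/8$ arcs. Every other vertex receives at most $k$. So there is a set $K'\subset K$ of $n$ vertices, each receiving at least $n$ retained arcs.

Let $I$ consist of the $N-2k$ vertices outside $J\cup K$, and set $n_1=d-2k$ and $n_2=N+n-d$. Every $b\in J$ receives at least $n_1$ arcs from $I$. Every $c\in K'$ sends at least $n_2$ arcs to $I$, because $n\le k\le\gamma N-2k$. Moreover,

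$$n\le n_1\le|I|,\qquad n_1+n_2=|I|+n.$$

*Step 3: obtaining a matrix product.* Keep the variables $x_{ab}$ on arcs from $I$ to $J$, the variables $y_{bc}$ on retained arcs from $J$ to $K'$, and the variables $z_{ca}$ on arcs from $K'$ to $I$. Set all others to zero. If the retained arcs have $b<c$, the weight in (4) depends only on $(c,a)$ and can be absorbed into $z_{ca}$. Otherwise it can be absorbed into $x_{ab}$. We obtain

$$\sum_{b\to c}y_{bc}\,(z_c\cdot x_b)\in\mathcal C(r,0). \tag{5}$$

Here $x_b$ and $z_c$ range over coordinate subspaces of $\mathbb C^I$ of dimensions at least $n_1$ and $n_2$.

Choose an invertible matrix $R$ such that all minors of $R$ and $R^{-T}$ are nonzero. Let $X_b,Z_c\in\mathbb C^n$ be new variables. We can choose $x_b$ linearly in $X_b$ so that the first $n_1$ coordinates of $Rx_b$ are $(0,\dots,0,X_b)$. Likewise, we can choose $z_c$ linearly in $Z_c$ so that the last $n_2$ coordinates of $R^{-T}z_c$ are $(Z_c,0,\dots,0)$. Since $n_1+n_2=|I|+n$, this gives $z_c\cdot x_b=Z_c\cdot X_b$.

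Next choose an $n\times k$ matrix $S$, with columns indexed by $J$ and all minors nonzero. Substitute $X_b=\sum_{\beta=1}^nS_{\beta b}X'_\beta$. Each vector $y_c=(y_{bc})_b$ has at least $n$ free coordinates. We can therefore choose it linearly in a new variable $Y_c\in\mathbb C^n$ so that $Sy_c=Y_c$. Then (5) becomes $\operatorname{tr}(X'YZ)$.

A product of three linear forms is a sum of four cubes, and the trilinear part of a cube has rank at most one. Hence $\operatorname{tr}(X'YZ)$ is a limit of tensors of rank at most $4r$. It follows that $4r\ge n^\omega$. ∎

## 4 The general lower bound

On linear problems, $\phi(t)$ is a semialgebraic function of $(A,t^*,t)$. We use cell decomposition and the generic continuity of such functions (Bochnak et al. 1998). Given a point $t_0$, apply $\phi$ to $F(t)=A(t-t_0)+\varepsilon b$ and put

$$\Psi(A,b,\varepsilon)=\frac{t_0-\phi(t_0)}{\varepsilon},\qquad\varepsilon>0.$$

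The zero of this problem is $t_0-\varepsilon A^{-1}b$.

**Lemma 3** *Under* (S) *there are $t_0$ and an open ball $\mathcal U$ of nonsingular matrices such that $\Psi(A,b,\varepsilon)\to A^{-1}b$ as $\varepsilon\to0$, uniformly for $A\in\mathcal U$ and $1\le\|b\|\le2$. Under* (L) *there are $t_0$ and an open dense semialgebraic set $\mathcal U$ of nonsingular matrices such that, for each $A\in\mathcal U$ and all small $\varepsilon$,*

$$\|\Psi(A,e_1,\varepsilon)-A^{-1}e_1\|\le\theta\|A^{-1}e_1\|. \tag{6}$$

**Proof** Assume (S). Let $e(A,t^*,\delta)$ be the supremum of $\min\{1,\|\phi(t)-t^*\|/\|t-t^*\|\}$ over $0<\|t-t^*\|\le\delta$, with the value 1 assigned where $\phi$ is undefined. This function is semialgebraic and decreases to zero with $\delta$. By cell decomposition it is continuous on a set $\mathcal W\times(0,\delta_0)$, where $\mathcal W$ is a closed ball of pairs $(A,t^*)$. Dini's theorem makes the convergence uniform on $\mathcal W$. Choose $t_0$ and $\mathcal U$ with $\overline{\mathcal U}\times\{t_0\}$ in the interior of $\mathcal W$.

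Assume (L). The largest radius, at most 1, within which the inequality in (L) holds is a positive semialgebraic function of $(A,t^*)$. It is continuous outside a closed semialgebraic set of lower dimension. Choose $t_0$ so that the section of this set at $t^*=t_0$ has lower dimension. For nonsingular $A$ outside the section, the radius is bounded below near $(A,t_0)$, which gives (6). ∎

**Theorem 1** *Let $0<\kappa<1/2$ and $m\ge48\kappa^{-3/2}$. Every iteration satisfying* (S) *or* (L) *has a path on which*

$$P_0+V>\Big(\frac12-\kappa\Big)m^2\qquad\text{or}\qquad P\ge\frac18\Big(\frac{\kappa^{5/2}m}{384}\Big)^{\omega}. \tag{7}$$

*This remains true if derivatives of every order may be evaluated without limit.*

**Proof** Take $t_0$ and $\mathcal U$ from Lemma 3, and let $b=e_1$. Evaluating $f_i$ amounts to one inner product with a row of $A$. First derivatives are entries of $A$, and higher derivatives vanish. Each path is thus a computation of the kind treated in Lemma 1, with $s=P_0+V$. We show that for some path $\mathcal C(2P,s)$ contains a form $\Theta_w$ with all $w_i>0$. Lemma 2 then gives (7).

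*Step 1: letting $\varepsilon$ tend to zero.* We split $\mathcal U$, apart from a nowhere dense set, into finitely many connected open semialgebraic pieces $U$ with the following properties. For $A\in U$ and small $\varepsilon$, the path is fixed. Every number computed on it is a power of $\varepsilon$ times a function of $(A,\varepsilon^{1/k})$ that is analytic near $U\times\{0\}$, for some $k$.

The pieces are built by induction along the tree. Affine combinations and products cause no difficulty. Suppose that a nonzero series $h$ is to be tested, inverted or raised to a fractional power. Let $\eta(A)$ be its leading coefficient in $\varepsilon$. Remove the zeros of $\eta$ and pass to connected components. The sign of $h$ is then that of $\eta$, and its powers are given by the binomial series. A series that vanishes identically can only be tested, since $\phi$ is defined.

On a piece $U$, let $h_1,\dots,h_J$ be the arguments of the reciprocals and roots, in order. Let $\alpha_j$ be the corresponding exponents and $\eta_j$ the leading coefficients. Define rings of analytic functions on $U$ by

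$$\mathcal B_0=\mathbb R[A],\qquad \mathcal B_j=\mathcal B_{j-1}[\eta_j^{-1},\eta_j^{\alpha_j}].$$

The binomial series shows that $\eta_j\in\mathcal B_{j-1}$ and that all coefficients of $\Psi$ lie in $\mathcal B_J$. By Lemma 3, $\Psi$ is bounded as $\varepsilon\to0$. It therefore has a limit $G(A)$ with components in $\mathcal B_J$.

Apply Lemma 1 for fixed $\varepsilon$ and let $\varepsilon\to0$. Since $\mathcal C(2P,s)$ is closed,

$$d^3\sum_jc_j\log|\eta_j|\in\mathcal C(2P,s)\qquad\text{for all real }c_j. \tag{8}$$

The fraction field $\mathbb F$ of $\mathcal B_J$ is a finite extension of $\mathbb R(A)$, and (8) holds over $\mathbb F$.

*Step 2: finding a pole.* We claim that, on some piece, the monic minimal polynomial over $\mathbb R(A)$ of some component $G_0$ of $G$ has a coefficient $f/g$ with

$$\det A\mid g,\qquad\det A\nmid f. \tag{9}$$

Under (S) we have $G=A^{-1}e_1$, and the claim is clear.

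Under (L), suppose that the claim fails. Real singular matrices are Zariski dense in the irreducible hypersurface $\det A=0$. So there is a real singular $\bar A$ with $\operatorname{adj}(\bar A)e_1\ne0$ at which none of the finitely many denominators vanishes. Then $G$ is bounded near $\bar A$ on every piece. But the union of the pieces is dense, and (6) gives $\|G(A)\|\ge(1-\theta)\|A^{-1}e_1\|\to\infty$ as $A\to\bar A$. This proves the claim. We fix such a piece and its path.

*Step 3: degenerating to minors.* Let $Y$ be a matrix of indeterminates, with leading principal minors $\Delta_1,\dots,\Delta_m$. Put $\Delta_0=1$ and $\delta_i=\Delta_i/\Delta_{i-1}$. Choose real numbers $0<\rho_1<\dots<\rho_m$ that are linearly independent over $\mathbb Q$.

Let $\mathbb K$ be an algebraic closure of $\mathbb C(Y)$. Let $\mathbb L$ be the field of series in $\tau$ with coefficients in $\mathbb K$ and well-ordered sets of exponents in $\sum_i\mathbb Q\rho_i$. This field is algebraically closed (Mac Lane 1939). For invertible complex matrices $W,W'$, define an embedding $\sigma:\mathbb R(A)\to\mathbb L$ by

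$$\sigma(A)=WTYTW',\qquad T=\operatorname{diag}(\tau^{\rho_1},\dots,\tau^{\rho_m}).$$

For each $\eta_j$, fix a nontrivial equation $\sum_k u_k\eta_j^k=0$ with $u_k\in\mathbb R[A]$. For each nonzero coefficient $u$ of these equations, write

$$u(WTYTW')=\tau^v\,\widetilde u(W,W',Y)+\text{higher powers of }\tau,$$

where $\widetilde u$ is a nonzero polynomial in all three arguments.

Let $L$ be unit lower triangular and $R$ unit upper triangular. Both $TLT^{-1}$ and $T^{-1}RT$ equal the identity plus positive powers of $\tau$. Absorbing them into $W$ and $W'$ and comparing coefficients of $\tau^v$, we get

$$\widetilde u(W,W',LYR)=\widetilde u(W,W',Y).$$

Fix $W,W'$ so that none of the finitely many polynomials $\widetilde u(W,W',\cdot)$ is zero. By triangular factorization, $Y$ may be replaced in $\widetilde u$ by $\operatorname{diag}(\delta_i)$. The independence of the $\rho_i$ then shows that the leading term of $\sigma(u)$ has the form

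$$c\prod_i(\tau^{2\rho_i}\delta_i)^{n_i},\qquad c\in\mathbb C\setminus\{0\}. \tag{10}$$

For any extension of $\sigma$ to $\mathbb F$, the leading term of $\sigma(\eta_j)$ also has the form (10), with rational $n_i$. To see this, write its exponent as $2\sum n_i\rho_i$. The terms of least exponent in $\sum_k\sigma(u_k)\sigma(\eta_j)^k$ must cancel. So the leading coefficient, divided by $\prod\delta_i^{n_i}$, satisfies a nontrivial polynomial equation over $\mathbb C$ and is constant. We may thus write the leading coefficient of $\sigma(\eta_j)$ as

$$\text{const}\cdot\prod_{i=1}^m\Delta_i^{a_{ji}},\qquad a_{ji}\in\mathbb Q. \tag{11}$$

*Step 4: the signs of the exponents.* The $\Delta_i$ are distinct irreducible polynomials. Extend the $\Delta_i$-adic valuation of $\mathbb C(Y)$ to a valuation $\nu_i$ of $\mathbb K$. Let $\mathcal R_i\subset\mathbb L$ be the ring of series whose coefficients all have $\nu_i\ge0$. It contains $\sigma(\mathcal B_0)$.

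Suppose that $\sigma(\mathcal B_{j-1})\subset\mathcal R_i$. Then $a_{ji}\ge0$. If $a_{ji}=0$, the leading coefficient of $\sigma(\eta_j)$ is a unit for $\nu_i$, and the binomial series gives $\sigma(\mathcal B_j)\subset\mathcal R_i$. Consequently:

- the first nonzero number among $a_{1i},\dots,a_{Ji}$ is positive;
- if all these numbers vanish, then $\sigma(\mathcal B_J)\subset\mathcal R_i$.

We now choose the extension of $\sigma$. The coefficient in (9) satisfies $\sigma(f/g)\notin\mathcal R_m$. Otherwise $\Delta_m$, which divides every coefficient of $\sigma(g)$, would divide every coefficient of $\sigma(f)$. Setting $\tau=1$ would then contradict $\det A\nmid f$.

Hence the image under $\sigma$ of the minimal polynomial of $G_0$ has a root outside $\mathcal R_m$. Send $G_0$ to this root, and extend $\sigma$ to $\mathbb F$. Since $G_0\in\mathcal B_J$, some $a_{jm}$ is nonzero. Taking $c_j=M^{-j}$ with $M$ large, we obtain

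$$a_i:=\sum_jc_ja_{ji}\ge0\quad(1\le i\le m),\qquad a_m>0. \tag{12}$$

*Step 5: the limiting cubic form.* Differentiate series in $\mathbb L$ termwise with respect to $Y$. The chain rule holds on $\mathbb R(A)$. It therefore holds on $\mathbb F$, since derivations extend uniquely to algebraic extensions in characteristic zero. Thus $d_Y^3\sum c_j\log\sigma(\eta_j)$ is obtained from (8) by applying $\sigma$ and the linear substitution $\xi\mapsto WT\xi TW'$. It lies in $\mathcal C(2P,s)$.

By (11), this form equals $d^3\sum_ia_i\log\Delta_i$ plus positive powers of $\tau$. Its constant term satisfies the same equations, so it also lies in $\mathcal C(2P,s)$. Evaluate the constant term at the identity matrix. If $\xi_{(i)}$ denotes the leading block of $\xi$ of order $i$, the cubic Taylor term is

$$\frac13\sum_ia_i\operatorname{tr}\big(\xi_{(i)}^3\big)=\Theta_w(\xi),\qquad w_c=\sum_{i\ge c}a_i.$$

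All $w_c$ are positive by (12). Lemma 2 with $r=2P$ completes the proof. ∎

**Remark** The open set in (S) may be an arbitrarily small neighborhood of a well-conditioned matrix $A_0$. Multiplication by the fixed matrix $A_0^{-1}$ is free in our model. Hence a stored inverse of a fixed nearby matrix does not remove the bound. The theorem also applies to any fixed number of steps of a method with memory that is started from $t$ alone.

## 5 Methods attaining the bound

### 5.1 One elimination

**Theorem 2** *Newton's step can be carried out with $P_0+V\le m(m+5)/2$ and $P=m$. Hence the constant $1/2$ in Theorem 1 cannot be increased.*

**Proof** Evaluate $F$ and $F'$, and apply Gaussian elimination with pivoting to the augmented matrix. Normalizing the pivot rows takes $m$ reciprocals and $m$ vector operations. Each of the $m(m-1)/2$ eliminations takes one multiple of a row. Back substitution takes at most $m$ inner products. Adding $P_0=m$ gives the stated count. ∎

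### 5.2 A Jacobian-free scheme

We next show that $O(m^2)$ component evaluations suffice to remove the factorization altogether. The scheme is based on the minimal-polynomial solver of Wiedemann (1986). Exact zero tests are replaced by graded thresholds, so that no assumption against breakdown is needed.

Let $\varepsilon=\|F(t)\|>0$, and let $K$ be the least power of two with $K\ge2m+5$. Put $\beta_{m+1}=\varepsilon$. For $i=m,\dots,1$, define

$$\theta_{ij}=\beta_{i+1}^{\,2K^j}\quad(0\le j\le m+1),\qquad\beta_i=\theta_{i,m+1}.$$

With $h=\beta_1$, compute

$$v_0=F(t)/\varepsilon,\qquad v_{k+1}=\frac{F(t+hv_k)-F(t)}{h}\quad(0\le k\le3m-2).$$

Start with the polynomial $\pi=1$. For $i=1,\dots,m$, perform the following round.

1. Write $\pi(z)=\sum_j\pi_jz^j$. Compute $b_k=\sum_j\pi_j(v_{k+j})_i$ for $0\le k<2m$, and put $c_j=(b_j,\dots,b_{j+m-1})^T$.
2. Find the first $e\le m-\deg\pi$ for which the distance from $c_e$ to $\operatorname{span}(c_0,\dots,c_{e-1})$ is at most $\theta_{ie}$. If there is none, return $t$.
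3. Let $g$ be the monic polynomial of degree $e$ that minimizes $\|\sum_jg_jc_j\|$. Replace $\pi$ by $\pi g$.

Finally, return

$$\phi(t)=t+\frac{\varepsilon}{\pi_0}\sum_{j\ge1}\pi_jv_{j-1}. \tag{13}$$

**Theorem 3** *Let $F$ be twice continuously differentiable near a nonsingular zero $t^*$. Then scheme (13) converges at least quadratically from all sufficiently close starting points. It uses $P_0=3m^2$, $P_1=0$ and $O(m^2\log^2m)$ arithmetic operations of all kinds.*

**Proof** In the error estimates, constants depend only on $F$ and $m$, and $t$ is close to $t^*$. Put $A=F'(t)$, and let $\chi$ be its characteristic polynomial. Taylor's formula gives $v_k=A^kv_0+O(h)$.

We show that before round $i$ there is a monic polynomial $\psi$ of degree $m-\deg\pi$ such that $\pi$ and $\psi$ have bounded coefficients and

$$\chi-\pi\psi=O(\beta_i),\qquad e_l^TA^k\pi(A)v_0=O(\beta_i)\quad(l<i,\ 0\le k<m). \tag{14}$$

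For $i=1$, take $\psi=\chi$. Now assume (14), abbreviate $\theta_j=\theta_{ij}$, and define

$$\mathcal L(f)=\big(e_i^TA^kf(A)\pi(A)v_0\big)_{0\le k<m}.$$

Then $c_j=\mathcal L(z^j)+O(h)$. The Cayley–Hamilton theorem gives $\mathcal L(\psi)=O(\beta_i)$. It also gives $\|\mathcal L(f\tilde f)\|=O(\|\tilde f\|\,\|\mathcal L(f)\|)$ whenever $\deg\tilde f\le m$. Since $h\le\beta_i=o(\theta_m)$, the search in item 2 succeeds with $e\le\deg\psi$.

Let $\Pi=\theta_0\cdots\theta_{e-1}$, with $\Pi=1$ if $e=0$. Then $\Pi\ge\theta_e^{1/(K-1)}$. The matrix $[c_0,\dots,c_{e-1}]$ is bounded, and the product of its singular values is at least $\Pi$. Its least singular value is therefore at least a constant times $\Pi$. Since $h=o(\Pi)$, the same holds for $\mathcal L$ on polynomials of degree less than $e$. It follows that $g=O(\Pi^{-1})$ and $\mathcal L(g)=O(\theta_e\Pi^{-1})$.

Divide $\psi=g\psi'+\varrho$ with $\deg\varrho<e$. Then $\psi'=O(\Pi^{-m})$, so $\mathcal L(\varrho)=O(\theta_e\Pi^{-m-1})$. Hence

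$$\varrho=O(\theta_e\Pi^{-m-2})=O(\theta_e^{1/2})=O(\beta_{i+1}).$$

The monic polynomial $g\psi'=\psi-\varrho$ has bounded coefficients and thus bounded roots. So $g$ and $\psi'$ have bounded coefficients. Also $\mathcal L(g)=O(\beta_{i+1})$, and the estimates for $l<i$ persist by Cayley–Hamilton. This proves (14) for the next round, with $\pi g$ and $\psi'$.

After round $m$ we have $\pi(A)v_0=O(\varepsilon)$ and $\pi_0\psi(0)=\pm\det A+O(\varepsilon)$. Thus $\pi_0$ is bounded away from zero, and (13) gives

$$\phi(t)=t-A^{-1}F(t)+O(\varepsilon^2)=t^*+O(\|t-t^*\|^2).$$

It remains to count operations. The thresholds take $O(m^2\log m)$ squarings, and each round uses two polynomial multiplications. The degrees $e$ sum to at most $m$, so at most $2m$ least-squares problems are solved.

Each of these problems has a Hankel matrix of full column rank. Its normal matrix $H$ is positive definite and satisfies

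$$H_{a+1,a'+1}-H_{aa'}=b_{a+m}b_{a'+m}-b_ab_{a'}.$$

Thus $H$ has displacement rank at most four, and its generators are obtained by convolution. A positive definite system of order at most $m$ and bounded displacement rank can be solved from its generators in $O(m\log^2m)$ operations (Bitmead and Anderson 1980; Pan 2001). The remaining work is $O(m^2)$. ∎

The increment $h$ is extremely small. The scheme serves to determine the cost in exact arithmetic and is not proposed for floating-point use.

## 6 Computational efficiency

Put

$$\Gamma=\min\{\mu_0m^2,\ \mu_0m+\mu_1m^2+m^\omega\}.$$

**Theorem 4** *Let $\mu_0\ge1$, $\mu_1\ge0$ and $m\ge384$.*

(a) *Every iteration satisfying* (S) *has cost $C\ge c\,\Gamma$, where $c>0$ is an absolute constant.*

(b) *Newton's method or scheme (13) has order two and cost at most $m^{o(1)}\Gamma$, uniformly in $\mu_0$ and $\mu_1$.*

(c) *If $p_m\ge2$ and $\log p_m=m^{o(1)}$, then the best efficiency among iterations of order $p\in(1,p_m]$ is $m^{o(1)}/\Gamma$.*

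**Proof** Part (b) follows from Theorem 3 and fast linear solving. Part (c) follows from (a) and (b). For (a) we combine three bounds, with $t_0$ and $\mathcal U$ as in Lemma 3.

First, Theorem 1 with $\kappa=1/4$ and $V=0$ gives $C\ge c_1\min\{\mu_0m^2,m^\omega\}$ for an absolute $c_1>0$.

Second, some path has $P_0\ge m$. Otherwise some $f_i$ is not evaluated for $b=e_1$, a fixed $A\in\mathcal U$ and a sequence $\varepsilon\to0$. The outputs for $b=e_1$ and $b=e_1+e_i$ then coincide, contrary to Lemma 3.

Third, some path has $P_0+P_1\ge m(m+1)/2$. This is the argument of Rabin (1972), which we adapt to the limit $\varepsilon\to0$. Take $b=e_1$. Each informative evaluation reveals the inner product of a row $i$ of $A$ with a vector $v$. We may take $v$ to be a unit vector orthogonal to the earlier vectors for that row.

Run the iteration along a sequence $\varepsilon\to0$, giving the same answers for every $\varepsilon$. At each query, pass to a subsequence on which $i$ is fixed and $v$ converges. Let $V_i$ be the span of the limiting vectors for row $i$. Let $\mathcal A\subset\mathcal U$ be the convex set of matrices that satisfy the limiting equations. Every member of $\mathcal A$ is a limit of matrices consistent with the actual runs. By Lemma 3, $z(A)=A^{-1}e_1$ must therefore be constant on $\mathcal A$ when the iteration stops.

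Call row $i$ *free* if $z(\mathcal A)\not\subset V_i$. Initially all rows are free. Since $dz=-A^{-1}(dA)z$, the generic rank of $z$ on $\mathcal A$ equals the number $n$ of free rows.

Answer each query $(i,v)$ according to a generic member of $\mathcal A$. All other free rows then stay free. Row $i$ ceases to be free only if $z(\mathcal A)\subset V_i+\mathbb Rv$, which requires at least $n$ queries to that row. To make $z$ constant, every row must cease to be free. This takes at least $m+(m-1)+\dots+1$ queries.

The three bounds show that $C$ is at least an absolute constant times

$$\min\{\mu_0m^2,m^\omega\}+\mu_0m+\min\{\mu_0,\mu_1\}m^2,$$

and this sum is at least $\Gamma$. ∎

### 6.1 Comparison between efficiencies

Fix $q$, and consider the method of order $2q+1$ of Sharma and Kumar (2022). It uses one factorization and $O(q)$ triangular solves and matrix–vector products.

With Gaussian elimination it has $P_0+V=m^2/2+O(m)$ and $P=O(m)$. By Theorem 1, no superlinear iteration with $P=o(m^\omega)$ improves the leading term $m^2/2$. A method with two eliminations uses asymptotically twice the necessary number of vector operations.

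With fast factorization, its cost is $q\mu_0m+2\mu_1m^2+m^{\omega+o(1)}$. By Theorems 1 and 4, this is optimal up to a factor $m^{o(1)}$ exactly when

$$\mu_1+m^{\omega-2}\le m^{o(1)}\mu_0 .$$

The condition holds, for example, when $\mu_0\ge m$ and $\mu_1\le\mu_0$. If $\mu_0$ is smaller than $\mu_1+m^{\omega-2}$ by a fixed power of $m$, scheme (13) is asymptotically cheaper.

## 7 Conclusions

For dense systems in exact real arithmetic, a superlinear step needs either asymptotically as many vector operations and component evaluations as Gaussian elimination has row operations, or a constant multiple of $m^\omega$ scalar operations. The threshold $m^2/2$ is sharp, and free derivatives do not change it. The least cost in the usual model of products and evaluations follows up to a factor $m^{o(1)}$.

The bounds concern one step in the worst case. They count vector operations regardless of length, so they do not assert that $m^3/3$ products are necessary. They do not apply to prescribed sparsity patterns, or to a fixed accuracy on well-conditioned problems. We have not determined the best efficiency for orders beyond $\exp(m^{o(1)})$, or the cost averaged over a long run of a method with memory. Both would require a lower bound for refining a known approximate inverse to a high but finite order.
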